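# Optimal convergence rates for multi-agent path finding with a fixed number of black-box planners

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent path finding; Non-asymptotic performance; Oracle complexity; Representative sets

## Abstract

Many algorithms for multi-agent path finding (MAPF) work by calling single-agent planners under space-time constraints. We ask how fast their suboptimality can fall with the number $N$ of calls. In our model, each of $m$ agents has a private set of trips of at most $T$ steps, has a source and a goal that no other agent visits, and may postpone its departure. Only calls are counted. We give a deterministic anytime algorithm whose sum-of-costs error is at most $2m^2T(\Lambda/N)^{1/T}$ for all $N\ge\Lambda$, where $\Lambda$ is polynomial in $m$, $T$ and the logarithm of the map size.

We then prove lower bounds for fixed $m$ and $T\to\infty$. Suppose the map has at most $2^T$ vertices and only vertex conflicts count. For noninteger $c>1$, the smallest worst-case expected error attainable with $c^T$ calls is
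$$T\sum_{i=1}^m\left\lfloor\frac{i-1}{\lfloor c\rfloor}\right\rfloor+o(T).$$
The optimal convergence curve is thus a staircase with drops at $2^T,3^T,\dots,m^T$. When edge conflicts count as well, the base of the $k$-th threshold lies between $k$ and $k+2\sqrt k$.

## 1. Introduction

Multi-agent path finding (MAPF) asks for collision-free paths of minimum total cost for $m$ agents that share a map [1]. Conflict-based search (CBS) [2] and its variants reduce it to single-agent path finding (SAPF). A coordinator sends constraints to a planner, receives a path, and decides what to ask next. The coordinator need not know how the planner works. For this reason the scheme also serves as a protocol for robots with different dynamics, tasks and proprietary planners [3], where each call can be expensive.

He, Tang, Cai and Li [4] proposed to measure the hardness of MAPF by the number of SAPF subproblems solved. If $X_n$ is the solution proposed after $n$ calls, the error is
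$$\delta_N=\min_{1\le n\le N}F(X_n)-F_*, \tag{1}$$
where $F$ is the sum of costs, $F_*$ is its optimum, and an infeasible proposal has cost $+\infty$. They sought a smooth trade-off between accuracy and effort. For a Monte Carlo variant of CBS they stated an $\mathcal O(1/\sqrt N)$ bound, with a constant exponential in the depth of the constraint tree. Since exhaustive search eventually has error zero, the content of such a bound lies in how it depends on the instance. This raises a basic question: *what is the smallest error that any algorithm can guarantee after $N$ calls?*

We answer it for black-box planners. Each agent has private terminals, may delay its departure, and chooses from a private set of trips of length at most $T$. The coordinator's own computation is free. The answer involves
$$\Phi(m,k)=\sum_{i=1}^m\left\lfloor\frac{i-1}{k}\right\rfloor,$$
the total waiting time of $m$ unit-length jobs served $k$ at a time. Our contributions are as follows.

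- **An anytime algorithm.** For all $m$, $T$ and $k\le m$, it has error at most $T\Phi(m,k)$ after $k^T$ calls, up to a polynomial factor, when only vertex conflicts count. With edge conflicts, the base is less than $k+2\sqrt k$ (Theorem 1).
- **A matching lower bound.** For fixed $m$, fixed $c<k+1$ and $T\to\infty$, no randomized algorithm guarantees expected error below $T\Phi(m,k)-o(T)$ with $c^T$ calls (Theorem 3). For vertex conflicts this determines the optimal curve (Corollary 1). The proof extends a theorem of Gargano, Körner and Vaccaro from pairs to $k$-tuples (Theorem 2).
- **A lower bound on grids.** For every even $m$ and large $T$, an error of order $mT$ persists for $e^{\Omega(T)}$ calls on an empty grid with vertex and edge conflicts, even if agents may wait anywhere along their private routes (Theorem 4).

Section 2 defines the model, Section 3 reviews related work, and Section 4 recalls a communication bound. Sections 5 and 6 develop the algorithm. Section 7 gives the lower bounds and Section 8 concludes. Proofs are in the appendices.

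**Notations.** We write $[n]=\{1,\dots,n\}$, and $S_m$ for the permutation group of $[m]$. Calligraphic letters denote sets. Probability and expectation are $\mathbb P$ and $\mathbb E$.

## 2. Problem definition

The map is a directed graph $(\mathcal V,\mathcal E)$ in which self-loops are allowed. Agent $i\in[m]$ has a source $s_i$ and a goal $g_i$. These $2m$ vertices are distinct and are called *terminals*.

A *trip* of agent $i$ is a walk from $s_i$ to $g_i$ with at most $T$ steps and no terminal in its interior. Agent $i$ has a nonempty set $\mathcal T_i$ of admissible trips, which expresses its dynamics and its task. A *path* waits at $s_i$ until a departure time $d\ge0$, follows an admissible trip of some length $\ell$, and then remains at $g_i$. Its cost is $d+\ell$.

Two paths have a *vertex conflict* if they occupy one vertex at the same time. They have an *edge conflict* if they exchange two distinct vertices in one step. We treat two models:

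- In the *vertex model*, a solution is feasible if it has no vertex conflict.
- In the *full model*, it must have neither kind of conflict.

The two models agree on maps without pairs of opposite edges. In both, conflicts involve only non-terminal vertices. Every instance is therefore solvable by sending the agents one at a time.

**Definition 1** *(Planner call).* A call specifies an agent and a finite set of constraints. Each constraint forbids one vertex or one move at one time. The answer is a cheapest path of that agent satisfying the constraints, or a report that none exists.

An algorithm knows the map, the terminals and $T$. It learns about the sets $\mathcal T_i$ only through calls. It may be adaptive and randomized, and its error is (1). Our upper bound allows arbitrary tie-breaking by the planners. Our lower bounds hold with lexicographic tie-breaking.

**Remark 1** *(Scope of the model).* In classical MAPF, as studied in [4], every walk is admissible. A solver with free computation can then read the map and dispense with calls, so no lower bound on calls is possible. Private trip sets turn the number of calls into a measure that applies to all algorithms. Our lower bounds concern this setting and do not apply to classical MAPF on an explicitly given graph.

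## 3. Related work

Bounded-suboptimal [5] and anytime [6,7] solvers trade solution quality for effort, without an a priori bound on the error after $N$ calls. In the bound of [4], the constant is exponential in the tree depth $L$. The estimate given there is $L\le mB(|\mathcal V|+|\mathcal E|)$, where $B$ bounds the solution costs. None of our proofs relies on that bound.

For exact solution, Gordon, Filmus and Salzman [8] bound the tree size of CBS with positive constraints by $\mathcal O((m|\mathcal V|C)^{mC})$, where $C$ is the optimal makespan. Their bound also controls running time, which ours does not. The planner interface of Definition 1 is essentially that of [3,4], and private terminals are the usual assumption for well-formed instances [9]. We know of no earlier determination of the optimal error as a function of the number of calls.

The closest lower bound comes from combinatorial auctions. Nisan [10] combined random partitions with set disjointness to study approximate set packing. With $m$ players and $mT$ items, he obtained $\exp(\Omega(T/m))$ bits of communication, and the same construction is used in recent work [11]. We follow his reduction. To find the exact bases $2,3,\dots,m$, however, we need an optimal family of partitions. We also need a device that stops agents from escaping conflicts by short delays.

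Several other ideas are borrowed:

- Our pools are representative sets in the sense of [12]. The counting bound behind them, in the vertex model, is a case of Alon's theorem [13].
- Our choice of calls follows the halving principle of query learning [14].
- Our codes combine Coppersmith–Winograd hashing [15], in its higher-order form [16,17], with the block-chaining argument of Gargano, Körner and Vaccaro [18].

## 4. Preliminaries on set disjointness

In *unique set disjointness*, each of $m\ge2$ players holds a set $\mathcal D_i\subseteq[M]$. One of two cases is promised:

- In the *disjoint case*, the sets are pairwise disjoint.
- In the *intersecting case*, one element belongs to all the sets, and they are otherwise pairwise disjoint.

The players write on a shared blackboard and may use public coins.

**Proposition 1** ([19,20]). *Every protocol that distinguishes the two cases with error probability at most $1/3$ writes $\Omega(M/m)$ bits in the worst case.*

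## 5. From MAPF to representative pools

A *word* is an element $a=(a_1,\dots,a_T)$ of $\mathcal V^T$. We identify a trip with the word of its positions at times $1,\dots,T$, padded with its goal.

**Definition 2** *(Scene).* A *$k$-scene* is a set $\mathcal Y$ of at most $k-1$ words, any two of which differ in every coordinate. A word $a$ *avoids* $\mathcal Y$ if $a_t\ne y_t$ for all $y\in\mathcal Y$ and $t\in[T]$. In the full model we also require $(a_{t-1},a_t)\ne(y_t,y_{t-1})$ for all $y\in\mathcal Y$ and $2\le t\le T$.

**Definition 3** *(Representative pool).* A set $\mathcal Q_i\subseteq\mathcal T_i$ is *$k$-representative* if, whenever a trip in $\mathcal T_i$ avoids a $k$-scene, some trip in $\mathcal Q_i$ of no greater length avoids it too.

**Lemma 1.** *If all pools are $k$-representative, then some feasible solution uses only pooled trips and costs at most $F_*+T\Phi(m,k)$.*

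**Proof.** See Appendix A.

For $k\le m$ we have
$$\frac{m(m-k)}{2k}\le\Phi(m,k)\le\frac{m(m-1)}{2k}. \tag{2}$$
Indeed, the numbers $(i-1)/k$ sum to the right-hand side, and their fractional parts average at most $(k-1)/(2k)$. For $k\ge m$ we have $\Phi(m,k)=0$.

## 6. Pool sieving: an anytime algorithm

### 6.1. Motivation for the algorithm design

By Lemma 1, it suffices to learn representative pools. We do so with *probes*.

To probe agent $i$ with length $\ell$ and scene $\mathcal Z$, call its planner with $s_i$ forbidden at time 1, which forces departure at time 0. Also forbid the vertices and moves excluded by Definition 2. The probe *succeeds* if it returns a path of cost at most $\ell$, which is then a trip avoiding $\mathcal Z$. Otherwise it *fails*, and no admissible trip of length at most $\ell$ avoids $\mathcal Z$.

Probing every scene would take about $|\mathcal V|^{(k-1)T}$ calls. We instead choose scenes for which every answer is informative.

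### 6.2. Choosing a probe

We keep a set $\mathcal U$ of *open pairs* $(a,\mathcal Y)$, in which $a$ is a word avoiding the $k$-scene $\mathcal Y$. A probe with scene $\mathcal Z$ closes pairs as follows:

- Failure closes every $(a,\mathcal Y)$ such that $a$ avoids $\mathcal Z$.
- Success with word $b$ closes every $(a,\mathcal Y)$ such that $b$ avoids $\mathcal Y$.

Define
$$q_k=\begin{cases}k&\text{in the vertex model},\\ k+2\lceil\sqrt k\rceil-2&\text{in the full model}.\end{cases}$$
The sequence $q_k$ is increasing, with $q_1=1$, $q_k\le2k$ and $q_k<k+2\sqrt k$.

**Lemma 2.** *For every nonempty $\mathcal U$ there is a $k$-scene $\mathcal Z$ such that failure closes at least $|\mathcal U|/(2q_k^T)$ pairs, and so does success with any word avoiding $\mathcal Z$.*

**Proof.** See Appendix B.

Such a scene depends only on $\mathcal U$, so it can be found without calls.

### 6.3. Implementation

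**Algorithm 1** (Pool sieving). Start with empty pools. For $k=1,\dots,m$, perform the following stage.

1. For each $i\in[m]$ and $\ell\in[T]$:
   - Let $\mathcal U$ contain all pairs of a $k$-scene and a word avoiding it.
   - While $\mathcal U\ne\emptyset$, probe agent $i$ with length $\ell$ and a scene given by Lemma 2. If the probe succeeds, add its trip to $\mathcal Q_i$. In either case remove the closed pairs.
2. Find a cheapest feasible solution that uses pooled trips, and propose it until the next stage ends.

### 6.4. The convergence guarantee

**Theorem 1.** *Let $\Lambda=3m^3T^2\ln(|\mathcal V|+1)$. In either model, for every instance and every $k\in[m]$, Algorithm 1 satisfies*
$$\delta_N\le T\,\Phi(m,k)\qquad\text{for all }N\ge\Lambda q_k^T. \tag{3}$$
*In particular, it is exact after $\Lambda q_m^T$ calls, and*
$$\delta_N\le 2m^2T\left(\frac{\Lambda}{N}\right)^{1/T}\qquad\text{for all }N\ge\Lambda. \tag{4}$$

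**Proof.** See Appendix C.

**Remark 2** *(Calls and computation).* These bounds are deterministic and non-asymptotic, and the map size enters only through its logarithm. The work between calls is exponential. The algorithm shows how much information is needed and is not intended as a practical solver.

## 7. Tightness of the convergence rate

### 7.1. Rigid codes

Let $\Gamma_n=(S_m)^n$. An element $x\in\Gamma_n$ sends agent $i$ to station $x_t(i)$ at step $t$. For $\mathcal K\subseteq[m]$, a tuple $(x^i)_{i\in\mathcal K}$ of elements of $\Gamma_n$ is *compatible* if, for each $t$, the stations $x^i_t(i)$ with $i\in\mathcal K$ are distinct. In other words, no two agents of $\mathcal K$ meet when each follows its own part of its own element.

**Definition 4** *(Rigid code).* A set $\mathcal C\subseteq\Gamma_n$ is *$\mathcal K$-rigid* if every compatible tuple in $\mathcal C^{\mathcal K}$ has all its entries equal.

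**Theorem 2.** *Let $2\le k\le m$ and $1<\theta<k$. For all sufficiently large $n$, there is a code $\mathcal C\subseteq\Gamma_n$ with $|\mathcal C|\ge\theta^n$ that is $\mathcal K$-rigid for every $k$-element set $\mathcal K\subseteq[m]$.*

**Proof.** See Appendix D.

**Remark 3** *(Relation to earlier constructions).* The case $k=2$ is a form of the theorem of [18]. The case $k=m$ is an induced matching problem of the kind treated in [16,17], and follows from their method. What we need is that the full rate $k$ can be kept for all $\binom mk$ groups at once.

### 7.2. Main theoretical results

**Theorem 3.** *Fix $1\le k<m$, $1<c<k+1$ and $\varepsilon>0$, and let $T$ be sufficiently large. In either model, for every randomized algorithm there is an instance with at most $5m+1$ vertices and $F_*=mT$ on which*
$$\mathbb P\left\{\delta_N\ge (T-\sqrt T)\,\Phi(m,k)\right\}\ge1-\varepsilon\qquad\text{for all }N\le c^T.$$

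**Proof.** See Appendix E.

Let $\Delta_T(N)$ be the infimum, over randomized algorithms, of the worst-case value of $\mathbb E[\delta_N]$. The worst case is over instances with $m$ agents, horizon $T$ and at most $2^T$ vertices.

**Corollary 1** *(The optimal convergence curve).* *Fix $m\ge2$ and a noninteger $c>1$. In the vertex model,*
$$\lim_{T\to\infty}\frac{\Delta_T(\lfloor c^T\rfloor)}{T}=\Phi(m,\lfloor c\rfloor). \tag{5}$$
*In the full model, the lower and upper limits lie between $\Phi(m,\lfloor c\rfloor)$ and $\Phi(m,\kappa)$, where $\kappa$ is the largest integer with $q_\kappa<c$.*

**Proof.** Since $\Lambda$ is polynomial in $T$, the condition $q_k<c$ gives $\Lambda q_k^T\le\lfloor c^T\rfloor$ for large $T$. The upper bounds now follow from (3). For $c<m$, the lower bounds follow from Theorem 3 with $k=\lfloor c\rfloor$ and $\varepsilon\to0$. For $c>m$ they are zero. ∎

**Remark 4** *(The $N^{-1/T}$ rate).* Put $N=c^T$. For $1<c\le m/2$, equations (2) and (4) place the limits in both models between $m^2/(4c)$ and $2m^2/c$. Hence (4) is optimal up to an absolute constant in this range. Moreover $\kappa\ge c-2\sqrt c-1$. So if $T\to\infty$ first, and then $c\to\infty$ with $c/m\to0$, the optimal error in both models is
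$$\left(\tfrac12+o(1)\right)m^2T\,N^{-1/T}.$$

**Remark 5** *(The constant in a $1/\sqrt N$ bound).* Suppose an algorithm in our setting guarantees $\mathbb E[\delta_N]\le C/\sqrt N$ for all $N\ge\Lambda$. For fixed $m$, Theorem 3 with $k=m-1$ forces $C\ge m^{T/2-o(T)}$. In the vertex model with $|\mathcal V|\le2^T$, Theorem 1 attains $C=m^{T/2+o(T)}$.

**Remark 6** *(Richer interfaces).* The proof of Theorem 3 uses only that each answer comes from one agent and has length polynomial in $T$. Subject to that limit, it also covers soft constraints, bounded-suboptimal planners and requests for decision diagrams.

### 7.3. An example

For six agents in the vertex model, (5) gives the following errors, up to $o(T)$.

| $N^{1/T}$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $>6$ |
|---|---|---|---|---|---|---|
| Optimal error | $15T$ | $6T$ | $3T$ | $2T$ | $T$ | $0$ |

Six calls already achieve error $15T$: ask each agent for a shortest trip and send the agents one at a time. In the worst case, $1.99^T$ calls do essentially no better.

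### 7.4. Grid maps with waiting

The instances of Theorem 3 use a complete graph and agents that cannot pause at will. Neither feature is needed for an exponential lower bound.

**Theorem 4.** *In the full model, let $m$ be even and let $T$ exceed an absolute constant. For every randomized algorithm there is an instance on the empty 4-connected $2\times2m$ grid such that:*

- *every $\mathcal T_i$ is closed under inserting waits at interior vertices, up to length $T$;*
- *$F_*\le mT$, and $\mathbb P\{\delta_N\ge mT/200\}\ge1/2$ for all $N\le e^{T/30}$.*

**Proof.** See Appendix F.

## 8. Concluding remark

For a fixed team of black-box planners with private terminals and long trips, we have found the optimal error as a function of the number of calls. With vertex conflicts the curve is a staircase: about $k^T$ calls allow the agents to be coordinated $k$ at a time, and the worst-case error does not improve to first order until about $(k+1)^T$ calls.

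Three questions remain open. The first is to find the exact thresholds in the full model. The second is to determine the curve when $m$ grows with $T$. The third is to attain (3) with computation polynomial in the number of calls.

## Appendix A. Proof of Lemma 1

Take an optimal solution and number the agents by departure time, so that $d_1\le\dots\le d_m$. Put agent $i$ in batch $\lfloor(i-1)/k\rfloor$, and delay all agents of batch $b$ by $bT$. This adds $T\Phi(m,k)$ to the cost and creates no conflict within a batch.

Every agent of batch $b$ now arrives by time $d_{(b+1)k}+(b+1)T$, if a later batch exists. No agent of a later batch departs before that time. Hence different batches cannot conflict, whichever trips they use.

Now replace the trips one at a time, keeping the departure times. Suppose agent $i$ departs at time $d$. The positions of the other members of its batch at times $d+1,\dots,d+T$ form a $k$-scene, and the current trip of $i$ avoids it. Replace this trip by a pooled trip of no greater length that avoids the scene. Outside these times agent $i$ is at a terminal, so the solution remains feasible. Its cost does not increase. ∎

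## Appendix B. Proof of Lemma 2

Write $q=q_k$.

**Part A: a triangular bound.** Let $(a^j,\mathcal Y^j)$, $j\in[r]$, be pairs of a word and a $k$-scene. Suppose that $a^j$ avoids $\mathcal Y^j$, and that $a^i$ does not avoid $\mathcal Y^j$ for $i<j$. We claim that $r\le q^T$.

Choose algebraically independent reals $\lambda_t(v)$ for $t\in[T]$ and $v\in\mathcal V$. Identify a word $a$ with the point $(\lambda_t(a_t))_{t}\in\mathbb R^T$. For each pair $(a,\mathcal Y)$ with $a$ avoiding $\mathcal Y$, we construct a polynomial that

- has degree at most $q-1$ in each variable,
- is nonzero at $a$, and
- vanishes at every word that does not avoid $\mathcal Y$.

The $r$ polynomials then have a triangular evaluation matrix with nonzero diagonal. They are therefore linearly independent in a space of dimension $q^T$, which proves the claim.

In the vertex model, or when $k=1$, take
$$P(\xi)=\prod_{t=1}^T\prod_{y\in\mathcal Y}\bigl(\xi_t-\lambda_t(y_t)\bigr).$$

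In the full model with $k\ge2$, put $h=\lceil\sqrt k\rceil-1\ge1$ and fix $t\ge2$. Regard $(a_{t-1},a_t)$ and the pairs $(y_t,y_{t-1})$, $y\in\mathcal Y$, as edges of a bipartite graph on two copies of $\mathcal V$. These edges are distinct, there are at most $k$ of them, and those coming from $\mathcal Y$ form a matching. Thus one component is a path with at most three edges, and all other edges are isolated.

We can therefore label the vertices by $0,\dots,h$ so that the edges become distinct points of $\{0,\dots,h\}^2$. Place the path inside $\{0,1\}^2$. Then give each isolated edge an unused point, which is possible because $(h+1)^2\ge k$.

By Lagrange interpolation, evaluations at distinct points of this grid are linearly independent on polynomials of degree at most $h$ in each of two variables. So some maximal minor of the evaluation matrix is a nonzero integer polynomial in the vertex labels. It stays nonzero when the left labels are $\lambda_{t-1}(\cdot)$ and the right labels are $\lambda_t(\cdot)$.

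Hence there is a polynomial $Q_t(\xi_{t-1},\xi_t)$, of degree at most $h$ in each variable, that vanishes on all the pairs $(y_t,y_{t-1})$ but not on $(a_{t-1},a_t)$. The product $P\prod_{t=2}^TQ_t$ has degree at most $k-1+2h=q-1$ in each variable and has the required properties.

**Part B: averaging.** Consider any list of $n$ pairs $(a^j,\mathcal Y^j)$ with $a^j$ avoiding $\mathcal Y^j$, repetitions allowed. We claim that
$$\bigl|\{(i,j):a^i\text{ avoids }\mathcal Y^j\}\bigr|\ge n^2/q^T. \tag{B.1}$$

Let $\mathcal I_j=\{i:a^i\text{ avoids }\mathcal Y^j\}$, which contains $j$. Order $[n]$ at random, and keep $j$ if it is the first element of $\mathcal I_j$. In this order the kept pairs satisfy the hypothesis of Part A. Taking expectations gives $\sum_j1/|\mathcal I_j|\le q^T$. The Cauchy–Schwarz inequality now yields (B.1).

**Part C: the probe.** Suppose every scene has a *bad* outcome, meaning one that closes fewer than $|\mathcal U|/(2q^T)$ pairs. Fix one bad outcome for each scene. Divide the pairs of $\mathcal U$ according to whether the bad outcome of their scene is a failure or a success. Let $\mathcal U'$ be a part with $|\mathcal U'|\ge|\mathcal U|/2$.

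If $\mathcal U'$ is the failure part, apply (B.1) to it. Some scene occurring in $\mathcal U'$ is avoided by the words of at least $|\mathcal U'|/q^T$ pairs. Failure on that scene closes all these pairs, a contradiction.

Otherwise, let $b(\mathcal Y)$ be the word in the bad outcome of $\mathcal Y$. Apply (B.1) to the list $(b(\mathcal Y),\mathcal Y)$, indexed by $(a,\mathcal Y)\in\mathcal U'$. Some $b(\mathcal Z)$ avoids the scenes of at least $|\mathcal U'|/q^T$ pairs. Success with $b(\mathcal Z)$ closes all of them, again a contradiction. ∎

## Appendix C. Proof of Theorem 1

Fix $k$, $i$ and $\ell$. Initially $|\mathcal U|\le(|\mathcal V|+1)^{kT}$. By Lemma 2, each probe multiplies $|\mathcal U|$ by at most $1-1/(2q_k^T)$. The loop therefore ends within
$$2kTq_k^T\ln(|\mathcal V|+1)+1\le3kTq_k^T\ln(|\mathcal V|+1)$$
probes. Summing over agents, lengths and the first $k$ stages gives at most $\Lambda q_k^T$ calls.

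Let $a\in\mathcal T_i$ have length $\ell$ and avoid a $k$-scene $\mathcal Y$. In the loop for $(k,i,\ell)$, a failure cannot close $(a,\mathcal Y)$, because a probe succeeds whenever $a$ avoids its scene. So a success closes this pair, and it adds a trip of length at most $\ell$ that avoids $\mathcal Y$. After stage $k$ all pools are thus $k$-representative, and Lemma 1 gives (3).

For (4), let $c=(N/\Lambda)^{1/T}\ge1$, and let $k\in[m]$ be largest with $q_k\le c$. If $k=m$, the error is zero. Otherwise $c<q_{k+1}\le4k$, so (2) and (3) give $\delta_N\le m^2T/(2k)\le2m^2T/c$. ∎

## Appendix D. Proof of Theorem 2

Call a family $\mathfrak F$ of $k$-subsets of $[m]$ *achievable* if the following holds. For every $\theta\in(1,k)$ and all large $n$, some code in $\Gamma_n$ of size at least $\theta^n$ is $\mathcal K$-rigid for all $\mathcal K\in\mathfrak F$.

Cartesian powers and padding with identity permutations preserve rigidity. So it is enough to find one suitable length for each $\theta$. We show that a family with one member is achievable, and that the union of two achievable families is achievable. The theorem then follows by induction.

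**Part A: one group.** This part applies the method of [15,16], and we give the details for completeness. We may keep each agent outside $\mathcal K$ at its own station, so assume $m=k$ and $\mathcal K=[k]$. For $k=2$, the whole of $\Gamma_n$ is rigid and has size $2^n$.

Let $k\ge3$ and put $\beta=((k-1)!)^{1/(k-2)}$. Since $\beta$ is the geometric mean of $2,\dots,k-1$,
$$s!\le\beta^{s-1}\qquad\text{for }1\le s\le k-1. \tag{D.1}$$
Choose a prime $p$ between $2k^k\beta^n$ and $4k^k\beta^n$.

*An average-free set.* Behrend's construction [21] gives $\mathcal W\subseteq\mathbb Z_p$ of size $p^{1-o(1)}$ in which
$$w_1+\dots+w_{k-1}=(k-1)w_k \tag{D.2}$$
has only constant solutions. To see this, fix $D$ and let $B=\lfloor p^{1/D}/k\rfloor$. Take the integers with $D$ digits in base $kB$, all less than $B$, whose digits have the most common sum of squares. There are at least $B^{D-2}/D$ of them. For these integers (D.2) involves no carries and no reduction modulo $p$. Strict convexity of the Euclidean ball then forces the digit vectors to be equal. Since $D$ is arbitrary, the size bound follows.

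*Hashing.* Choose $u_t(v)$ for $t\in[n]$, $v\in[k]$, and $b_1,\dots,b_{k-1}$ independently and uniformly from $\mathbb Z_p$. For $a\in[k]^n$ put $u(a)=\sum_tu_t(a_t)$, and let $U=\sum_{t,v}u_t(v)$. Define
$$H_i(a)=b_i+u(a)\quad(i<k),\qquad H_k(a)=\frac{b_1+\dots+b_{k-1}+U-u(a)}{k-1}.$$

The $i$-th *row* of $x\in\Gamma_n$ is $x(i)=(x_1(i),\dots,x_n(i))$. Say that $x$ *survives* if $H_i(x(i))\in\mathcal W$ for all $i$. Because $\sum_iu(x(i))=U$, these $k$ values satisfy (D.2). Thus $x$ survives exactly when the first $k-1$ values are equal and lie in $\mathcal W$, in which case all $k$ are equal. For every fixed $u$ this has probability $|\mathcal W|p^{-(k-1)}$. In particular, $u$ is still uniform given that $x$ survives.

*Shared rows.* Let $y\ne x$ have $y(i_0)=x(i_0)$ for some $i_0$. If both survive, their common hash values agree, and so
$$u(x(i))=u(y(i))\qquad\text{for all }i. \tag{D.3}$$
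Form a graph on $[k]$ by joining $i\ne j$ whenever $x_t(i)=y_t(j)$ for some $t$. In (D.3), the coefficient column of $u_t(v)$ is $e_{x_t^{-1}(v)}-e_{y_t^{-1}(v)}$. If the components of the graph have sizes $s_1,s_2,\dots$, the system therefore has rank $r=\sum_j(s_j-1)\ge1$. It holds with probability $p^{-r}$.

The vertex $i_0$ is isolated, so every $s_j\le k-1$. Each permutation $y_t^{-1}x_t$ preserves the components. By (D.1), at most $(\prod_js_j!)^n\le\beta^{nr}$ elements $y$ produce a given partition into components. There are at most $k^k$ partitions. So, given that $x$ survives, the probability that another survivor shares a row with it is at most $k^k\beta^n/p\le1/2$.

*The code.* Let $\mathcal C$ consist of the survivors that share no row with another survivor. Then
$$\mathbb E|\mathcal C|\ge\tfrac12(k!)^n|\mathcal W|p^{-(k-1)}=(k!)^n\beta^{-(k-2)n-o(n)}=k^{n-o(n)}.$$
If $(x^1,\dots,x^k)\in\mathcal C^k$ is compatible, the rows $x^i(i)$ form an element $y\in\Gamma_n$. This element survives and shares a row with every $x^i$. Hence $y=x^i$ for all $i$, and $\mathcal C$ is rigid.

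**Part B: merging two families.** We adapt the chaining argument of [18]. Let $\mathfrak F_1$ and $\mathfrak F_2$ be achievable. Choose a common length $n$ and codes $\mathcal A,\mathcal B\subseteq\Gamma_n$ of equal size at least $\theta^n$, rigid for $\mathfrak F_1$ and $\mathfrak F_2$ respectively. Fix a bijection $\varphi:\mathcal A\to\mathcal B$.

The set $\Gamma_n$ is a group under coordinatewise composition. Multiplying all entries of a tuple on the left by one element merely relabels the stations, so it does not affect compatibility.

For $(a_1,\dots,a_\ell)\in\mathcal A^\ell$, define blocks $x_j$ and states $\sigma_j$ in $\Gamma_n$ by
$$\sigma_0=\mathrm{id},\qquad x_j=\sigma_{j-1}a_j=\sigma_j\varphi(a_j). \tag{D.4}$$
The first equation for $x_j$ defines the block, and the second defines $\sigma_j$. The map $(a_j)\mapsto(x_j)$ is injective. Keep the sequences $(x_1,\dots,x_\ell)$ whose final state $\sigma_\ell$ takes its most common value. They form a code $\mathcal C\subseteq\Gamma_{n\ell}$ with
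$$|\mathcal C|\ge\theta^{n\ell}/(m!)^n=\bigl(\theta\,(m!)^{-1/\ell}\bigr)^{n\ell}.$$

Consider a compatible tuple of codewords indexed by $\mathcal K$.

If $\mathcal K\in\mathfrak F_1$, read the blocks from left to right. The codewords share $\sigma_0$. If they share $\sigma_{j-1}$, their elements $a_j$ form a compatible tuple in $\mathcal A$ and are therefore equal. By (D.4), they then share $x_j$ and $\sigma_j$.

If $\mathcal K\in\mathfrak F_2$, read the blocks from right to left. The codewords share $\sigma_\ell$. If they share $\sigma_j$, their elements $\varphi(a_j)$ form a compatible tuple in $\mathcal B$ and are therefore equal. They then share $a_j$, $x_j$ and $\sigma_{j-1}$.

In both cases the codewords coincide. Taking $\theta$ close to $k$ and $\ell$ large shows that $\mathfrak F_1\cup\mathfrak F_2$ is achievable. ∎

## Appendix E. Proof of Theorem 3

**Part A: the map and the trips.** Let $R$ be the odd number in $\{m,m+1\}$. The map is the complete directed graph, with self-loops, on the following vertices:

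- the $2m$ terminals;
- a *ring* $\mathbb Z_R$;
- the *stations* $[m]\times\{0,1\}$.

Let $w=\lfloor\sqrt T\rfloor$, with $T$ so large that $w\ge R^2$. Some of the times $1,\dots,T-1$ are *clock times* and carry a value $z_t\in\mathbb Z_R$:

1. $z_t=0$ for $1\le t\le w$.
2. $z_{bw+r}=r$ for $b\ge1$ and $r\in[R-1]$, provided $bw+r<T$.
3. For each $r\in[R-1]$, the $R$ times $w+rR,\dots,w+rR+R-1$ carry $0,\dots,0,r$.

The three rules concern disjoint times. The remaining $n=T-\mathcal O(m\sqrt T)$ times in $[T-1]$ are *data times*.

For $x\in\Gamma_n$, define a trip $\tau_i(x)$ of length $T$ from $s_i$ to $g_i$. At a clock time $t$ it is at the ring vertex $i+z_t$. If $t$ is the $j$-th data time, it is at the station $(x_j(i),\,t\bmod2)$.

Suppose all agents use the same $x$ and depart at time 0. There is clearly no vertex conflict. The vertex sets occupied at times $t-1$ and $t$ are disjoint unless both are clock times. In that case an edge conflict between $i$ and $j$ would give $i+z_t=j+z_{t-1}$ and $j+z_t=i+z_{t-1}$. Then $2(i-j)\equiv0\pmod R$, so $i=j$. This solution is therefore feasible in both models, and it costs $mT$.

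**Part B: short delays cause conflicts.** Let $1\le s\le T-w-1$ and $r\in[R-1]$. We claim that there are clock times $t$ and $t+s$ with $z_t=0$ and $z_{t+s}=r$.

If $s<R$, rule 3 provides them. If $s\ge R$, choose $t\in[w]$ with $t+s\equiv r\pmod w$. Then $r<t+s<T$, so rules 1 and 2 apply.

Now suppose agent $j$ departs $s$ steps after agent $i$, and take $r\equiv j-i\pmod R$. When $j$ is at step $t$ of its trip, $i$ is at step $t+s$ of its own. Both are then at the ring vertex $j$. Consequently, in every feasible solution built from these trips, any two departure times are equal or differ by at least $T-w$.

**Part C: encoding set disjointness.** Choose $\theta$ with $c<\theta<k+1$. By Theorem 2, there is a code of size at least $\theta^n$ that is rigid for all $(k+1)$-element groups. Reserve a different codeword for each agent, and identify the others with $[M]$. Since $n=T-o(T)$, we have $Tc^T=o(M)$.

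Given a disjointness input, let $\mathcal T_i$ consist of the trips $\tau_i(x)$ for which $x\in\mathcal D_i$ or $x$ is reserved for $i$. In the intersecting case, Part A gives $F_*=mT$.

In the disjoint case, no $k+1$ agents can depart together. Their codewords would be compatible and hence equal, but no two agents hold the same codeword. By Part B, the $i$-th smallest departure time is then at least $(T-w)\lfloor(i-1)/k\rfloor$. So every feasible solution costs at least
$$F_0=mT+(T-w)\Phi(m,k).$$

**Part D: the protocol.** Let $N=\lfloor c^T\rfloor$. Suppose that on every intersecting input the algorithm, with probability greater than $\varepsilon$, proposes a feasible solution of cost below $F_0$ within $N$ calls.

The players simulate the algorithm using public coins. To answer a call, the relevant player writes its trip, or reports that there is none, in $\mathcal O(T\log m)$ bits. The departure time need not be written, since it is the earliest one for which this trip meets the constraints. After each proposal, every player writes one bit saying whether its proposed path is admissible. Everyone can check conflicts and costs.

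The players repeat the simulation $\lceil2/\varepsilon\rceil$ times. They answer "intersecting" if they ever see a feasible solution of cost below $F_0$. They never err in the disjoint case, and in the intersecting case they err with probability at most $e^{-2}<1/3$. They write $\mathcal O_{m,\varepsilon}(Tc^T)=o(M)$ bits, which contradicts Proposition 1 for large $T$.

Hence on some intersecting input, $\delta_N\ge(T-w)\Phi(m,k)$ with probability at least $1-\varepsilon$. The theorem follows because $w\le\sqrt T$ and $\delta_N$ is nonincreasing in $N$. ∎

## Appendix F. Proof of Theorem 4

Divide the grid into $m/2$ strips of size $2\times4$, each with two agents $A$ and $B$. The central four cells of a strip form a cycle, which we label by $\mathbb Z_4$. Each has one outer neighbor in the strip, and these neighbors are the terminals.

Let $n=2\lceil T/4\rceil$. For $x\in\{\pm1\}^n$, the route of $A$ enters the cycle at 0, makes the steps $x_1,\dots,x_n$, moves to 1, and exits. This is possible because $n$ is even. The route of $B$ for $x$ is the same route rotated by 2. Each route has $n+3\le T$ moves.

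If both agents follow the same $x$ without waiting, they stay opposite each other and do not conflict.

Now let $A$ and $B$ follow independent uniform sequences $x$ and $y$. Fix the steps at which each agent waits, counting waits at its source, with at most $n/50$ waits in total. For large $n$, such a pattern is a subset of size at most $n/50$ of at most $3n$ agent–step pairs. So there are at most $(150e)^{n/50}$ patterns.

For a fixed pattern, both agents make one of their random moves in at least $49n/50$ of the steps $2,\dots,n+1$. Consider such a step, and condition on a past without conflicts. If the agents are adjacent, they exchange cells with probability $1/4$. If they are opposite, they meet with probability $1/2$. Thus the probability that some pattern is conflict-free is at most
$$(150e)^{n/50}(3/4)^{49n/50}\le e^{-0.16n}.$$
By a union bound, there is a set of $\lfloor e^{0.07n}\rfloor$ sequences such that every ordered pair of distinct members requires more than $n/50$ waits.

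Reserve two of these sequences, and identify the others with $[M]$. Since $n\ge T/2$, we have $Te^{T/30}=o(M)$. Apply Proposition 1 with two players, one holding all agents of type $A$ and the other all agents of type $B$. Each agent receives the routes in its player's set and that player's reserved route, with waits inserted in all possible ways up to length $T$.

In the intersecting case, $F_*=m(n+3)\le mT$. In the disjoint case, every feasible solution costs more than
$$m(n+3)+\frac m2\cdot\frac n{50}\ge m(n+3)+\frac{mT}{200}.$$
Each call and each check of a proposal takes $\mathcal O(T)$ bits, independently of $m$. The protocol in Part D of Appendix E, with $\varepsilon=1/2$, completes the proof. ∎
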